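# Triangle Balance Contains Max-Cut: A Short Hardness Proof for Edge-Sign Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether one person regards another favorably can be inferred from what they write and from the network around them. West et al. (2014) combine the two signals in an optimization problem, TRIANGLE BALANCE, and derive its NP-hardness from a theorem about spin glasses on two-level grids. We give an elementary proof, a few lines long, that needs no grid, no auxiliary node, and no gadget. The network is complete, an arbitrary graph is written into the sentiment scores, and the optimal signs reveal a maximum cut of that graph. The proof uses unit costs, the plain balance rule, and no observed signs.

## 1 Introduction

Friendly and hostile relationships leave two kinds of traces. Language tells us about one relationship at a time, while social structure ties relationships together, since some patterns among three people are more stable than others.

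West et al. (2014) weigh these traces against each other. Their model charges an edge for disagreeing with a sentiment classifier and a triangle for having an implausible sign pattern. Their theorem that minimizing the total charge is NP-hard is their reason for turning to a convex relaxation, so it is useful to have a proof that any user of the model can check.

We show (Sec. 3) that MAX-CUT is, up to an additive constant, a special case of the model. The proof (Appendix A) rests on two observations. Splitting people into two camps balances every triangle. Conversely, however the edges are signed, the friends and enemies of any one person form two camps that cost no more. The only outside fact we use is the textbook hardness of MAX-CUT, which we also derive from 3-SAT (Appendix C).

## 2 Background and related work

### 2.1 Hardness of sign inference

The proof sketched by West et al. (2014), whose details they defer to an online supplement, has three stages. It begins with the theorem of Barahona (1982) that spin-glass ground states are hard to find even on two stacked grids. It then attaches a new node, so that spins become edges and couplings become triangles. Finally, it constructs costs under which the optimal solutions correspond. We know of no other published proof of the theorem.

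Related problems penalize only triangles with exactly one negative edge. Adriaens and Tatti (2026) prove that destroying all such triangles with the fewest edge deletions is hard. They reduce from VERTEX COVER on general graphs and use variable and clause gadgets on complete graphs. García-Soriano and Schohn (2026) reduce VERTEX COVER to correlation clustering by adding a root node. That construction can be adapted to TRIANGLE BALANCE if all-negative triangles are free. Our reduction adds no node and penalizes both kinds of unbalanced triangle.

### 2.2 Balance and cuts

Our ingredients are classical. A complete signed graph has only balanced triangles exactly when it splits into two camps (Harary, 1953; Cartwright and Harary, 1956). We borrow the usual step in proving this, which is to sort all nodes into the friends and enemies of one node. Easley and Kleinberg (2010, Ch. 5) present this step and, in treating approximate balance, also count the unbalanced triangles through that node. It is well known that balancing *all cycles* of an all-negative graph with the fewest deletions is MAX-CUT (Zaslavsky, 2013).

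Describing cuts by edge variables with triangle constraints is standard as well (Barahona and Mahjoub, 1986). Sourlas (2005) replaces constraints of this kind with penalties, and Lanthaler and Lechner (2020) study how large such penalties must be in a related encoding. Our contribution is to combine these ideas into a direct proof of the theorem of West et al.

## 3 Model

Here, we explain what a reduction must achieve, define the problem, and state the result.

### 3.1 Desiderata

Given a graph $H$, we would like negative edges to stand for edges that are cut. We therefore let the text report hostility on every edge of $H$, and we rely on the triangles to ensure that no signing does better than a real cut.

The triangles of $H$ alone cannot do this. If $H$ is a 5-cycle, making all edges negative is free, although no cut contains all five. The remedy is to include every missing pair as an edge with a neutral sentiment score. These edges favor neither sign, but they supply the triangles we need.

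### 3.2 Problem formulation

We use the formulation of West et al. (2014).

**Notation.** Let $G=(V,E)$ be an undirected graph and $T$ its set of triangles. A *signing* is a vector $x\in\{0,1\}^{E}$, where 1 means positive and 0 means negative. We write $x_t$ for the three signs of a triangle $t$. A triangle is *unbalanced* if it has one or three negative edges, and *balanced* otherwise. Each edge $e$ has a sentiment score $p_e\in[0,1]$.

**Optimization problem.** Given $G$, the scores, weights $\lambda_0,\lambda_1\ge 0$, and a triangle cost $d$ on $\{0,1\}^3$, TRIANGLE BALANCE asks for a signing that minimizes

$$
F(x)=\sum_{e\in E}c(x_e,p_e)+\sum_{t\in T}d(x_t), \tag{1}
$$

where

$$
c(x_e,p_e)=\lambda_1(1-p_e)\,x_e+\lambda_0\,p_e\,(1-x_e). \tag{2}
$$

An instance may also fix some signs to observed values. By *unit costs* we mean that $\lambda_0=\lambda_1=1$ and that $d$ is 1 on unbalanced triangles and 0 on balanced ones.

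### 3.3 Computational complexity

We prove the following theorem in full in Appendix A.

**Theorem 1.** *TRIANGLE BALANCE is NP-hard, even on complete graphs with unit costs, scores in $\{0,\tfrac12\}$, and no observed signs.*

In applications, costs are learned and networks are often sparse. The same proof covers these settings (Appendix B).

## 4 Discussion

We showed that the hardness of TRIANGLE BALANCE requires neither a special network nor tuned costs. It is present when everyone knows everyone and the text merely flags some pairs as hostile.

The proof also shows where the difficulty comes from. In our instances, making every edge negative minimizes the edge costs, and making every edge positive minimizes the triangle costs. Each signal is trivial to satisfy alone, but the best compromise between them is a maximum cut.

## A Proof of Theorem 1

Let $H=(V,A)$ be a simple graph with $V\neq\emptyset$. A set $S\subseteq V$ *cuts* a pair of nodes if it contains exactly one of them. Let $u(S)$ be the number of edges in $A$ that $S$ leaves uncut. Computing $\min_S u(S)$ is the NP-hard problem MAX-CUT (Garey et al., 1976).

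*Proof.* Let $G=(V,E)$ be the complete graph on $V$, with unit costs. Set $p_e=0$ for $e\in A$ and $p_e=\tfrac12$ otherwise. By Eq. 2, an edge in $A$ costs $x_e$, and any other edge costs $\tfrac12$ whatever its sign. Hence $F(x)=\tfrac12|E\setminus A|+f(x)$, where

$$
f(x)=\#\{\text{positive edges in }A\}+\#\{\text{unbalanced triangles}\}.
$$

It suffices to show that $\min_x f(x)=\min_S u(S)$.

**From cuts to signs.** Given $S$, make an edge of $G$ negative exactly when $S$ cuts it. Every triangle then has zero or two negative edges, so $f(x)=u(S)$.

**From signs to cuts.** Given $x$, pick any node $r$, and let $S$ be the set of nodes joined to $r$ by a negative edge. Consider an uncut negative edge $vw$. It avoids $r$, since all negative edges at $r$ are cut. As $vw$ is uncut, $rv$ and $rw$ have the same sign, so the triangle $rvw$ is unbalanced. Distinct edges $vw$ give distinct triangles. Thus every uncut edge in $A$ either is positive or has its own unbalanced triangle, and $u(S)\le f(x)$. ∎

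## B Other costs and sparse networks

These two extensions are not needed for Theorem 1.

**Other costs.** The problem remains NP-hard for any fixed rational $\lambda_0,\lambda_1>0$ and any fixed rational $d$ that is zero on balanced triangles and positive on unbalanced ones. Let $\varepsilon$ be the minimum of $\lambda_1$ and the positive values of $d$, and set

$$
p_e=\frac{\lambda_1-\varepsilon}{\lambda_0+\lambda_1}\quad(e\in A),
\qquad
p_e=\frac{\lambda_1}{\lambda_0+\lambda_1}\quad(e\notin A).
$$

Then $c(1,p_e)-c(0,p_e)$ is $\varepsilon$ on $A$ and 0 elsewhere. With $K=\sum_e c(0,p_e)$, we obtain $F(x)\ge K+\varepsilon f(x)$, with equality when all triangles are balanced. The two steps of Appendix A now give $\min_x F(x)=K+\varepsilon\min_S u(S)$.

**Sparse networks.** Choose $r$ in advance, and keep only the edges in $A$ and the edges at $r$. Both steps of Appendix A apply unchanged, and the network has fewer than $|A|+|V|$ edges.

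## C Hardness of MAX-CUT

For completeness, we include a version of the standard reduction from 3-SAT through not-all-equal satisfiability (see Papadimitriou, 1994, Ch. 9).

Take a formula with $m$ clauses. Introduce new variables $z,y_1,\dots,y_m$, and replace the $i$-th clause $a\vee b\vee c$ by the triples $(a,b,y_i)$ and $(\neg y_i,c,z)$. Call a triple *mixed* if it contains both truth values. Suppose $z$ is false. If the clause is true, setting $y_i=\neg(a\vee b)$ makes both triples mixed. If the clause is false, neither value of $y_i$ does. Negating all variables preserves mixedness, so we may always take $z$ to be false. Hence the formula is satisfiable exactly when all $2m$ triples can be made mixed.

Build $H$ with one node for each literal, joined to its negation. For each triple, add a triangle on three new nodes, and join its corners to the respective literals of the triple. Each of these triangles has three uncut edges if it lies on one side of $S$, and one otherwise. So $u(S)\le 2m$ exactly when all edges outside the triangles are cut and no triangle lies on one side.

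The first condition says that the literals in $S$ form a truth assignment and that each corner lies opposite its literal. The second then says that every triple is mixed. Therefore $\min_S u(S)\le 2m$ exactly when the formula is satisfiable. ∎

## References

Florian Adriaens and Nikolaj Tatti. 2026. Simple algorithms for bad triangle transversals with applications to correlation clustering. In *Proceedings of the 43rd International Conference on Machine Learning*. arXiv:2602.04463.

Francisco Barahona. 1982. On the computational complexity of Ising spin glass models. *Journal of Physics A: Mathematical and General*, 15(10):3241–3253.

Francisco Barahona and Ali Ridha Mahjoub. 1986. On the cut polytope. *Mathematical Programming*, 36(2):157–173.

Dorwin Cartwright and Frank Harary. 1956. Structural balance: A generalization of Heider's theory. *Psychological Review*, 63(5):277–293.

David Easley and Jon Kleinberg. 2010. *Networks, Crowds, and Markets: Reasoning about a Highly Connected World*. Cambridge University Press.

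David García-Soriano and Antoine Schohn. 2026. Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering. arXiv:2607.27829.

Michael R. Garey, David S. Johnson, and Larry Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267.

Frank Harary. 1953. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2(2):143–146.

Martin Lanthaler and Wolfgang Lechner. 2020. Minimal constraints in the parity formulation of optimization problems. arXiv:2008.10458.

Christos H. Papadimitriou. 1994. *Computational Complexity*. Addison-Wesley.

Nicolas Sourlas. 2005. Soft annealing: A new approach to difficult computational problems. *Physical Review Letters*, 94:070601.

Robert West, Hristo S. Paskov, Jure Leskovec, and Christopher Potts. 2014. Exploiting social network structure for person-to-person sentiment analysis. *Transactions of the Association for Computational Linguistics*, 2:297–310. arXiv:1409.2450.

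Thomas Zaslavsky. 2013. Signed graphs and geometry. arXiv:1303.2770.
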